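# PING: Near-Optimal Magnitude-Based Drift Adaptation in Federated Learning with Contractive Local Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Drift-aware federated optimizers such as FLASH use the magnitude of client updates to decide how far to move the global model. We determine, up to logarithmic factors, how well this idea can work when mean local training is a contraction and client heterogeneity is sub-Gaussian. An optimizer has *sign degree* $k$ if its model is a polynomial of degree at most $k$ in the signs of past rounds, with coefficients that depend arbitrarily on the unsigned updates. FLASH, FedAdam, FedYogi and Shampoo have sign degree one.

Consider $R$ rounds, at most $S$ drifts fixed in advance, dimension $d$, per-round sampling error $\nu$, and optima within radius $D\ge\nu$. With at least two clients per round and known problem parameters, the minimax cumulative squared tracking error at each fixed degree $k\ge1$ is

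$$\tilde\Theta\Big(SD^2+S\nu^2\Big(\frac{R}{S\,d^{2+\lfloor k/2\rfloor}}\Big)^{1/(k+3)}\Big).$$

In fixed dimension, a single drift therefore costs every degree-one optimizer $\Omega(R^{1/4})$, while unrestricted optimizers pay a polylogarithm. A new optimizer, PING, attains the rate at every degree. Under a known path-length budget, its degree-one version also attains the optimal $\tilde O(R^{1/3})$ rate, which no linear method does.

## 1. Introduction

In cross-device Federated Learning (FL), a server trains a global model from the updates of a few sampled clients per round (McMahan et al., 2017). An update can be large because the sampled clients are atypical, which is *statistical heterogeneity*. It can also be large because the population has changed, which is *concept drift*. The server should average out the first effect and follow the second.

FLASH (Panchal et al., 2023) proposes to separate the two by the magnitude of the updates. It raises its effective learning rate when the squared update exceeds a running second moment. On label-swap benchmarks it comes close to an oracle that knows the drift times.

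**Problem.** Can a rule driven by magnitudes match such an oracle in general? If not, what is the best it can do? An analysis of one update rule cannot answer this, since another preconditioner or restart test might do better. Lower bounds for linear methods do not apply, because the weights here depend on the data. General minimax bounds do not distinguish these optimizers from any others.

The main difficulty is feedback. The learning rate ignores signs, but the model moves with them, and the model determines the next magnitudes. An optimizer can therefore recover sign information through its own trajectory.

**Proposed Approach.** We record a run, flip the signs of whole rounds, and view the optimizer's output as a polynomial in those signs. Its degree is the *sign degree*. Degree one allows every learning rate, matrix preconditioner, momentum weight and restart rule that can be computed from unsigned updates.

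A heuristic in one dimension, with unit noise, explains the resulting rate. A drift of size $\delta\ll1$ changes the second moment by $\delta^2$. It stays hidden in the magnitudes for $\delta^{-4}$ rounds, during which it costs $\rho=\delta^{-2}$. To see it sooner, the server must perturb the model with a linear function of recent signs. The drift enlarges the mean square of such a function by a factor of at most about $\rho$. The server must then spend $1/\rho$ in every $\rho^2$ rounds, even when nothing drifts. The total $\rho+R/\rho^3$ is at least of order $R^{1/4}$.

Our optimizer PING carries out this strategy. It occasionally overshoots for one round, reads the magnitude of the response, and takes the step back.

Our contributions, for contractive mean local training and sub-Gaussian heterogeneity, are as follows:

- We prove a lower bound for all optimizers of sign degree $k$. It holds already for quadratic losses with known Gaussian heterogeneity. It covers FLASH, including its client-side early stopping, under every tuning.
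- We show that PING, given the problem parameters and at least two clients per round, matches this bound in $R$, $S$, $d$, $D$ and $\nu$ up to logarithms.
- We locate the limit of the magnitude idea. When $D$ is of order $\nu$, degree one matches unrestricted optimizers exactly when $R/S\lesssim d^2$, both up to logarithms. No fixed degree suffices for all horizons.
- We show that degree one does attain the optimal $\tilde O(R^{1/3})$ rate under a known path-length budget.

## 2. Related Work

**Adaptive Optimization under Drift.** FedAdam and FedYogi (Reddi et al., 2021) precondition with second moments, and FLASH adds a drift term to that preconditioner. FedDrift (Jothimurugesan et al., 2022) has clients evaluate several models per round, which lies outside our protocol.

Tracking bounds are known for SGD (Cutler et al., 2023), momentum SGD (Sahu et al., 2026a) and Adam (Sahu et al., 2026b). Sarkar et al. (2026) show that tuned Shampoo is minimax optimal under a budget on the sum of squared movements of the optimum. These results concern either specific recursions or all causal procedures. We characterize the whole class of magnitude-driven methods and separate it from unrestricted ones.

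**Limits of Restricted Methods.** The closest work is by Baby and Wang (2019). For scalar sequences of bounded total variation, they obtain the optimal $\tilde O(R^{1/3})$ forecasting error by restarting on signed wavelet statistics. Building on Donoho and Johnstone (1998), they show that linear forecasters suffer $\tilde\Omega(R^{1/2})$. Our class allows arbitrary nonlinear dependence on magnitudes. This is enough to break their linear barrier (Theorem 4.4), but it meets a different one under sudden drift.

**Techniques.** Grading algorithms by polynomial degree comes from the low-degree method in statistics (Hopkins, 2018; Kunisky et al., 2019). Here the degree counts only signs, and the data depend on the algorithm. Unsigned Gaussian observations form a symmetric mixture, whose fourth-root resolution is well known (Wu and Zhou, 2021). PING uses dyadic tests, in the spirit of Baby and Wang (2019). Like adaptive sampling methods (Byrd et al., 2012), it steps only when the averaged signal exceeds its noise.

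## 3. Methodology

### 3.1. Setting

In round $r\in[R]$ the server broadcasts one model $w^{(r)}\in\mathbb R^d$. Each of $m$ clients returns an update

$$\Delta_c^{(r)}=h_r(w^{(r)})+\xi_c^{(r)},\qquad h_r(w):=\Phi_r(w)-w .$$

Here $\Phi_r(w)$ is the population mean of the local model obtained by training from $w$.

**Assumption 3.1** (Contractive Local Training). The maps $\Phi_1,\dots,\Phi_R$ are fixed in advance. Each is $\gamma$-Lipschitz for some $\gamma\in[0,1)$, and its fixed point $w_r^\star$ satisfies $\|w_r^\star\|\le D$.

**Assumption 3.2** (Sub-Gaussian Heterogeneity). Given the past, including the server's random choices so far, the vectors $\xi_1^{(r)},\dots,\xi_m^{(r)}$ are independent. Each satisfies $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Their laws are otherwise unknown and may change in every round.

**Assumption 3.3** (Sudden Drifts). At most $S$ rounds have $\Phi_{r+1}\ne\Phi_r$, where $1\le S\le R$.

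For example, Assumption 3.1 holds for one suitably sized gradient step on a smooth, strongly convex global objective. In that case $w_r^\star$ is the minimizer. With several local steps, $w_r^\star$ is the fixed point of federated averaging.

We write

$$\mathrm{Reg}=\sum_{r=1}^R\|w^{(r)}-w_r^\star\|^2,\qquad \nu^2=\frac{\sigma^2d}{m},\qquad \kappa=\lfloor k/2\rfloor,\qquad \lambda_k=\Big(\frac{R}{Sd^{2+\kappa}}\Big)^{\frac1{k+3}} .$$

We assume $D\ge\nu$ throughout, so a drift is allowed to be as large as one round's sampling error. The notation $\tilde O$ and $\tilde\Theta$ hides constants depending on $k$ and $\gamma$, and powers of $\log(2RdD/\nu)$.

In the *Gaussian instance*, a sampled client has loss $\frac12\|w-\theta_c\|^2$, with independent $\theta_c\sim\mathcal N(w_r^\star,\sigma^2I)$. It trains to convergence and returns $\theta_c-w^{(r)}$. This instance has $\gamma=0$.

### 3.2. Sign Degree

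Let $U^{(r)}=(\Delta_1^{(r)},\dots,\Delta_m^{(r)})$. An optimizer is a sequence of measurable maps $w^{(r)}=\mathcal A_r(U^{(1)},\dots,U^{(r-1)};\omega)$, where $\omega$ is a random seed.

**Definition 3.4** (Sign Degree). An optimizer has sign degree $k$ if, for every $r$, $\omega$ and $U^{(1)},\dots,U^{(r-1)}$, each coordinate of

$$\varepsilon\in\{-1,1\}^{r-1}\ \longmapsto\ \mathcal A_r(\varepsilon_1U^{(1)},\dots,\varepsilon_{r-1}U^{(r-1)};\omega)$$

is a polynomial of degree at most $k$.

Call a quantity *unsigned* if these flips leave it unchanged. Norms, coordinate squares, outer products, and inner products between clients of the same round are all unsigned. Every rule

$$w^{(r)}=v_r+\sum_{t<r}\sum_{c=1}^m M_{r,t,c}\,\Delta_c^{(t)}\tag{1}$$

with unsigned vectors $v_r$ and unsigned matrices $M_{r,t,c}$ has sign degree one.

This includes the server rules of FedAvg, FedAdam, FedYogi, FLASH, FedExP (Jhunjhunwala et al., 2023) and Shampoo (Gupta et al., 2018). One may add any schedule, weight decay, update clipping, iterate averaging, or restarts triggered by unsigned statistics. Additive hypergradient descent (Baydin et al., 2018) builds its learning rate from inner products of consecutive updates and has sign degree three. Rules that apply a non-polynomial function to the momentum, such as its sign, need not have bounded degree.

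### 3.3. Server-side Probing

Let $m\ge2$. Each round, PING forms two disjoint groups of $\lfloor m/2\rfloor$ clients and uses only their average updates $a$ and $b$. We choose units in which $\sigma^2/\lfloor m/2\rfloor=1$. Let $\mathbf e$ be the first coordinate vector, and let $\ell=\lceil C\log(2Rd(1+D))\rceil$ for a large constant $C=C(k,\gamma)$. The inputs are thresholds $\rho_L$, for $L=1,2,4,\dots$, with

$$\rho_L\ge\ell^8d,\qquad \rho_L\le2\rho_{2L}.\tag{2}$$

**Algorithm 1: PING of degree $k$** (stop once $R$ rounds are used)

1. Set the anchor $w\leftarrow0$ and the counter $n\leftarrow0$.
2. *Ordinary round.* Set $n\leftarrow n+1$, broadcast $w$, and record the group averages $a_n,b_n$.
3. For each power of two $L$ that divides $n$, in increasing order, test the window $W=\{n-L+1,\dots,n\}$. Let $A=L^{-1/2}\sum_{i\in W}a_i$ and $B=L^{-1/2}\sum_{i\in W}b_i$.
   - *Short window* ($64\ell^2dL\le\rho_L^2$). Raise an alarm if $\sum_{i\in W}\langle a_i,b_i\rangle\ge\rho_L$.
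   - *Long window* (otherwise). Run up to $\ell$ *probe rounds*. In each, draw a fresh $u\sim\mathcal N(0,I_d)$. Let $\zeta=\langle u,A\rangle/\sqrt{\rho_L}$ for odd $k$, and $\zeta=\langle u,\mathbf e\rangle$ for even $k$. Broadcast $w+p\,\mathbf e$, where $p=\ell^2(\langle A,B\rangle/\rho_L)^{\kappa}\zeta$. Raise an alarm if the response has $|\langle\mathbf e,a\rangle|\ge\ell$.
   - At the first alarm, set $w\leftarrow w+A/\sqrt L$ and $n\leftarrow0$, and stop testing.
4. Return to Step 2.

The short test works because $\langle a_i,b_i\rangle$ has mean $\|h_r(w)\|^2$ at every level of heterogeneity. For long windows this statistic is too noisy. A probe then turns the accumulated signs into a displacement, which shows up in the next magnitude. Probe rounds count toward both $R$ and the regret.

Both alarm conditions are unsigned. Flipping signs therefore leaves all alarms and windows unchanged. The anchor is linear in the signs, and $p$ has degree at most $k$. Hence PING has sign degree $k$.

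## 4. Analysis of PING

This section states the lower bound and the guarantees of PING. The proofs are in Appendices A and B.

**Theorem 4.1** (Lower Bound for Sign Degree $k$). *For each $k\ge1$ there is $c_k>0$ with the following property. Let $d,m\ge1$, $1\le S\le R$ and $D\ge\nu$. For every optimizer of sign degree $k$, some Gaussian instance satisfying Assumptions 3.1–3.3 has*

$$\mathbb E\,\mathrm{Reg}\ \ge\ c_k\,(SD^2+S\nu^2\lambda_k).$$

**Corollary 4.2** (Magnitude-Based Optimizers). *Under the conditions of Theorem 4.1, every rule of the form (1) has worst-case expected regret at least*

$$c_1\,\frac{\sigma^2\sqrt d}{m}\,S^{3/4}R^{1/4}.$$

*This also holds for FLASH with early-stopped local gradient descent, when each client's training and validation losses are $\frac12\|w-\theta_c\|^2$.*

**Discussion.** The optimizer may know every parameter and use unlimited memory and computation. In the construction behind the term $S\nu^2\lambda_k$, it even knows the optimum that holds before each drift. For $S=1$ that construction has a single sudden drift. For larger $S$ it keeps returning to its initial concept. These drifts are small, so the bound is consistent with the success of FLASH on large label swaps.

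**Theorem 4.3** (Regret of PING under Sudden Drift). *Let Assumptions 3.1–3.3 hold, with $m\ge2$, $D\ge\nu$ and fixed $k\ge1$. With $\rho_L=\ell^8d\max(1,\lambda_k)$, PING satisfies*

$$\mathbb E\,\mathrm{Reg}=\tilde O(SD^2+S\nu^2\lambda_k).$$

*Hence the minimax regret at sign degree $k$ is $\tilde\Theta(SD^2+S\nu^2\lambda_k)$. Without a degree restriction it is $\tilde\Theta(SD^2)$.*

**Discussion.** Even an oracle that is told the drift times pays $\Omega(SD^2)$, so the second term is the price of bounded degree. For one drift, with the other parameters fixed, it is of order $R^{1/4}$, $R^{1/5}$ and $R^{1/6}$ at degrees one, two and three.

Dimension helps the restricted optimizer. When $D$ is of order $\nu$, the price disappears for $R/S\le d^{2+\lfloor k/2\rfloor}$ and grows polynomially beyond that point. If $R\le d$, every window is short and PING never probes.

**Theorem 4.4** (Regret of PING under Incremental Drift). *Let Assumptions 3.1 and 3.2 hold, with $m\ge2$. Suppose $\sum_{r<R}\|w_{r+1}^\star-w_r^\star\|\le V$ for a known $V\ge D\ge\nu$. With the thresholds in Appendix B.3, PING of degree one satisfies*

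$$\mathbb E\,\mathrm{Reg}=\tilde O\big(R^{1/3}V^{2/3}\nu^{4/3}+DV\big).$$

**Discussion.** For $d=1$, $R>3$ and $D=V>4\pi\nu$, Baby and Wang (2019) prove a lower bound of order $R^{1/3}V^{2/3}\nu^{4/3}+V^2$ for all forecasters. Magnitudes thus close the classical gap between linear and nonlinear methods. The same fact shows that a worst-case analysis over a path-length budget cannot reveal the limitation in Theorem 4.1.

## 5. Conclusion

For contractive local training and sub-Gaussian heterogeneity, we found the minimax cost of sudden drift at every fixed sign degree, up to logarithms. Update magnitudes suffice when drifts are frequent relative to the dimension. When drifts are rare, they lose a polynomial factor, and PING loses no more than necessary.

The results are theoretical. PING needs the noise bound and the drift budget, and its logarithmic factors are large. Non-convex objectives and non-polynomial functions of the momentum remain open.

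## References

- D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.
- D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. G. Baydin, R. Cornish, D. Martínez Rubio, M. Schmidt, and F. Wood. Online learning rate adaptation with hypergradient descent. *ICLR*, 2018.
- R. Byrd, G. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 2012.
- J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR*, 2023.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.
- V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.
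- S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.
- D. Jhunjhunwala, S. Wang, and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. *ICLR*, 2023.
- E. Jothimurugesan, K. Hsieh, J. Wang, G. Joshi, and P. Gibbons. Federated learning under distributed concept drift. *NeurIPS Workshop on Distribution Shifts*, 2022.
- D. Kunisky, A. Wein, and A. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- K. Panchal, S. Choudhary, S. Mitra, K. Mukherjee, S. Sarkhel, S. Mitra, and H. Guan. Flash: Concept drift adaptation in federated learning. *ICML*, 2023.
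- S. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Konečný, S. Kumar, and H. B. McMahan. Adaptive federated optimization. *ICLR*, 2021.
- S. Sahu, C. Hogan, and M. Wells. On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238, 2026a.
- S. Sahu, A. Sarkar, C. Hogan, and M. Wells. Adapt or forget: Provable tradeoffs between Adam and SGD in nonstationary optimization. arXiv:2605.04269, 2026b.
- A. Sarkar, N. Mandal, and M. Wells. Minimax optimality of Shampoo for nonstationary stochastic optimization. arXiv:2610.16923, 2026.
- Y. Wu and H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*, 2021.

## A. Analysis of Bounded Sign Degree

For a multilinear polynomial $p$, let $\|p\|^2$ be the sum of its squared coefficients. This equals $\mathbb Ep(\varepsilon)^2$ for uniform signs. We use three standard facts.

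- **(F1)** If $p$ has degree at most $k$ and $\varepsilon$ is uniform, then $\mathbb Ep(\varepsilon)^4\le9^k\|p\|^4$ (Bonami's lemma; O'Donnell, 2014).
- **(F2)** Let $\theta\in\mathbb R^d$ have density $e^{-\varphi}$, with $\varphi$ smooth and $\nabla^2\varphi\succeq I$. Then $\mathrm{Var}f(\theta)\le\mathbb E\|\nabla f(\theta)\|^2$ for smooth $f$. If $f$ is $C$-Lipschitz, then $f(\theta)-\mathbb Ef(\theta)$ is sub-Gaussian with variance proxy $C^2$ (Bakry et al., 2014).
- **(F3)** An $L\times d$ standard Gaussian matrix has operator norm above $\sqrt L+\sqrt d+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001).

### A.1. Amplification of a Drift

**Lemma A.1** (Bounding the Amplification). *Let $\theta$ be as in (F2), with an even density. Let $\mu:\mathbb R^d\to[-1,1]^L$ be smooth, odd and $\sqrt\lambda$-Lipschitz, where $\lambda\ge1$. Given $\theta$, let $\varepsilon_1,\dots,\varepsilon_L$ be independent signs with mean vector $\mu(\theta)$. Every multilinear $p$ of degree at most $k$ satisfies*

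$$\mathbb Ep(\varepsilon)^2\le C_k\lambda^kd^{\lfloor k/2\rfloor}\|p\|^2,$$

*where $C_k$ depends only on $k$.*

*Proof.* Write $\mu=\mu(\theta)$. We first show that a homogeneous multilinear $q$ of degree $j$ satisfies

$$\mathbb Eq(\mu)^2\le C_j\lambda^jd^{\lfloor j/2\rfloor}\|q\|^2.\tag{3}$$

The case $j=0$ is trivial, and we proceed by induction.

*Bounding the variance.* By (F2), the induction hypothesis, and $\sum_t\|\partial_tq\|^2=j\|q\|^2$,

$$\mathrm{Var}\,q(\mu)\le\lambda\sum_t\mathbb E(\partial_tq)(\mu)^2\le jC_{j-1}\lambda^jd^{\lfloor(j-1)/2\rfloor}\|q\|^2 .$$

*Bounding the mean.* For odd $j$ the mean is zero by symmetry. For even $j$, let $\mu'$ be an independent copy of $\mu$. By Cauchy–Schwarz,

$$(\mathbb Eq(\mu))^2\le\|q\|^2\sum_{t_1,\dots,t_j}(\mathbb E\mu_{t_1}\cdots\mu_{t_j})^2=\|q\|^2\,\mathbb E\langle\mu,\mu'\rangle^j .$$

Given $\mu'$, the variable $\langle\mu,\mu'\rangle$ is centered and sub-Gaussian with proxy $\lambda\|\mu'\|^2$. Also $\|\mu\|^2\le\lambda\|\theta\|^2$, since $\mu(0)=0$. The coordinates of $\theta$ are centered with proxy one, so $\mathbb E\|\theta\|^j=O_j(d^{j/2})$. Thus $\mathbb E\langle\mu,\mu'\rangle^j=O_j(\lambda^jd^{j/2})$, which proves (3).

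By splitting into homogeneous parts, (3) with $j=k$ extends to all multilinear $q$ of degree at most $k$, with a larger constant. Now expand

$$p(\varepsilon)=\sum_{T\subseteq[L]}(\partial_Tp)(\mu)\prod_{t\in T}(\varepsilon_t-\mu_t).$$

Given $\theta$, the products are orthogonal and have second moments at most one. Hence $\mathbb Ep(\varepsilon)^2\le\sum_T\mathbb E(\partial_Tp)(\mu)^2$. Apply the extended bound to each term and use $\sum_T\|\partial_Tp\|^2\le2^k\|p\|^2$. □

### A.2. One Window

In this appendix we choose units with $\sigma^2/m=1$, so that $\nu^2=d$. Stack one round's updates and divide by $\sigma$. In the Gaussian instance with optimum $\theta$ and model $w_t$, the result is

$$U_t\sim\mathcal N\big(J(\theta-w_t),I_{md}\big),\qquad Jv=(v,\dots,v)/\sigma .$$

The map $J$ is an isometry.

Fix a deterministic optimizer $w_t=w_t(U_1,\dots,U_{t-1})$ of sign degree $k$, for $t\le L$. Let $P_\theta$ be the law of $U=(U_1,\dots,U_L)$ under this interaction. Put $X(U)=\sum_{t\le L}\|w_t\|^2$.

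**Lemma A.2** (A Quiet Optimizer Misses the Drift). *Let $\lambda=\sqrt{L/d}\ge\lambda_0:=40000$, $\tau=1/(100\sqrt{Ld})$ and $\pi=\mathcal N(0,\tau I_d)$. There are $c_k'>0$ and an absolute constant $c>0$ such that, if*

$$\mathbb E_{P_0}X\le\alpha:=c_k'\lambda^{-k}d^{-\kappa},$$

*then*

$$\mathbb E_{\theta\sim\pi}\Big[\mathbf 1\{\|\theta\|\le1\}\;\mathbb E_{P_\theta}\sum_{t\le L}\|w_t-\theta\|^2\Big]\ge c\lambda d .$$

*Proof.* Let $Q_\theta$ be the law under which the $U_t$ are independent $\mathcal N(J\theta,I)$ vectors. This law has no feedback, but $w_t$ and $X$ remain defined as functions of $U$. Let $\mathbf P$ and $\mathbf Q$ be the joint laws of $(\theta,U)$ with $\theta\sim\pi$ and with $U\sim P_\theta$ and $U\sim Q_\theta$, respectively. Set $K=10^4\cdot9^k$ and require $c_k'\le K^{-2}$.

*Step 1: Removing feedback without drift.* The chain rule gives $\mathrm{KL}(P_0\|Q_0)=\frac12\mathbb E_{P_0}X\le\alpha/2$. By the inequalities of Markov and Pinsker,

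$$Q_0(X>K\alpha)\le\frac1K+\frac{\sqrt\alpha}2\le\frac3{2K}.$$

*Step 2: Passing to an unsigned event.* Let $N(U)=\mathbb E_\varepsilon X(\varepsilon_1U_1,\dots,\varepsilon_LU_L)$ for uniform $\varepsilon$. This quantity is unsigned.

For fixed $U$, the integrand is a sum of squares of polynomials of degree at most $k$. By (F1) and the triangle inequality, its $L^2$ norm is at most $3^kN$. By Paley–Zygmund, it is at least $N/2$ with probability at least $9^{-k}/4$. Since $Q_0$ is invariant under sign flips,

$$Q_0(N>2K\alpha)\le4\cdot9^k\,Q_0(X>K\alpha)\le6\cdot10^{-4}.$$

Let $z_t=J^\top U_t$ and define the unsigned event

$$\mathcal G=\Big\{N\le2K\alpha,\ \ \Big\|\sum_tz_tz_t^\top\Big\|_{\rm op}\le L+48\sqrt{Ld}\Big\}.$$

We have $(\sqrt L+6\sqrt d)^2\le L+48\sqrt{Ld}$. So (F3) with $s=5\sqrt d$ gives $Q_0(\mathcal G^c)\le10^{-3}$.

*Step 3: The unsigned event survives the drift.* On unsigned events, $Q_\theta$ has density

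$$\Psi_\theta=\prod_te^{-\|\theta\|^2/2}\cosh\langle\theta,z_t\rangle$$

with respect to $Q_0$. A Gaussian integral gives

$$\mathbb E_{Q_0}\Psi_\theta\Psi_{\theta'}=(\cosh\langle\theta,\theta'\rangle)^L\le e^{L\langle\theta,\theta'\rangle^2/2}.$$

Let $\Psi=\mathbb E_\pi[\mathbf 1\{\|\theta\|^2\le100\tau d\}\Psi_\theta]$. Keeping the restriction on $\theta'$ and integrating over $\theta$,

$$\mathbb E_{Q_0}\Psi^2\le(1-100\tau^2Ld)^{-1/2}\le1.01 .$$

The excluded values of $\theta$ have probability at most $0.01$. By Cauchy–Schwarz,

$$\mathbf Q(\mathcal G^c)\le0.01+\sqrt{1.01\cdot10^{-3}}\le0.05 .$$

*Step 4: The model barely moves under the drift.* Under $\mathbf Q$, draw independent uniform signs $\varepsilon$ and set $\tilde U_t=\varepsilon_tU_t$ and $\tilde z_t=J^\top\tilde U_t$. Then $U_t=\varepsilon_t\tilde U_t$, and $\tilde U$ determines whether $\mathcal G$ holds.

Given $\tilde U$, the density of $(\theta,\varepsilon)$ is proportional to $\pi(\theta)\prod_t\exp(\varepsilon_t\langle\theta,\tilde z_t\rangle-\|\theta\|^2/2)$. Given $\theta$ as well, the signs are therefore independent with means $\mu_t(\theta)=\tanh\langle\theta,\tilde z_t\rangle$. The conditional density of $\theta$ is proportional to $e^{-\varphi}$, where

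$$\varphi(\theta)=\tfrac12(\tau^{-1}+L)\|\theta\|^2-\sum_t\log\cosh\langle\theta,\tilde z_t\rangle .$$

This function is even. On $\mathcal G$,

$$\nabla^2\varphi\succeq(\tau^{-1}+L)I-\sum_t\tilde z_t\tilde z_t^\top\succeq52\sqrt{Ld}\,I\succeq\frac1{2\tau}I ,$$

and $\mu$ is $\sqrt{49L}$-Lipschitz. Since $2\tau\cdot49L\le\lambda$, Lemma A.1 applies to $\theta/\sqrt{2\tau}$.

Apply it to each coordinate of each $w_t$, viewed as a polynomial in $\varepsilon$. The squared norms of these polynomials sum to $N$. So on $\mathcal G$,

$$\mathbb E_{\mathbf Q}[X\mid\tilde U]\le C_k\lambda^kd^\kappa N\le2KC_kc_k'\le0.05$$

for small enough $c_k'$. With Step 3, this gives $\mathbf Q(X>1)\le0.1$.

The chi-square Chernoff bound gives $\pi(\|\theta\|^2<\tau d/100)\le(0.01e^{0.99})^{d/2}\le0.17$. Hence the event

$$\mathcal E=\{X\le1,\ \ \tau d/100\le\|\theta\|^2\le100\tau d\}$$

has $\mathbf Q(\mathcal E)\ge1/2$.

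*Step 5: Restoring feedback.* Under $\mathbf P$, write $U_t=J(\theta-w_t)+g_t$ with standard Gaussian innovations $g_t$. The likelihood ratio is

$$\Gamma=\frac{d\mathbf Q}{d\mathbf P}=\exp\Big(\sum_t\langle Jw_t,g_t\rangle-\frac X2\Big).$$

The variable $\Gamma^2e^{-X}=\exp(2\sum_t\langle Jw_t,g_t\rangle-2X)$ has mean one under $\mathbf P$. Since $X\le1$ on $\mathcal E$, Cauchy–Schwarz gives

$$\tfrac14\le\mathbf Q(\mathcal E)^2\le\mathbf P(\mathcal E)\,\mathbb E_{\mathbf P}[\Gamma^2\mathbf 1_{\mathcal E}]\le e\,\mathbf P(\mathcal E).$$

On $\mathcal E$ we have $\|\theta\|^2\le1/\lambda\le1$ and

$$\sum_t\|w_t-\theta\|^2\ge\frac L2\|\theta\|^2-X\ge\frac{\lambda d}{20000}-1\ge\frac{\lambda d}{40000}.\qquad\square$$

### A.3. Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* It suffices to prove each term for a random drift sequence drawn in advance.

For the first term, draw $w_r^\star=\pm D\mathbf e$ uniformly and independently for $r\le S$, and then keep it fixed. Each of these $S$ rounds costs at least $D^2$ in expectation, for any optimizer. If $\lambda_k\le\lambda_0$, this proves the theorem, because $D^2\ge d$.

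Otherwise let $L=\lceil\lambda_k^2d\rceil$, so that $\lambda=\sqrt{L/d}\in[\lambda_k,\sqrt2\lambda_k]$. Let

$$M=\lfloor R/(SL)\rfloor\ge\tfrac14\lambda_k^{k+1}d^{1+\kappa}\ge2 .$$

Take $\lceil S/2\rceil$ consecutive groups of rounds, each made of $M$ windows of length $L$. Independently for each group, draw a uniform index $i^\star\in[M]$ and $\theta\sim\pi$. The optimum is $\theta\mathbf 1\{\|\theta\|\le1\}$ in window $i^\star$ and zero elsewhere, except that the last group's drift is never undone. There are at most $2\lceil S/2\rceil-1\le S$ changes, and all optima have norm at most $1\le D$.

Fix a group and a window $i\le M/2$. Condition on $i^\star\ge i$, on the seed, and on all earlier rounds. Within the window, the optimizer is then deterministic and has sign degree $k$. The index $i^\star$ is uniform on $\{i,\dots,M\}$, and $\theta$ is independent of it with law $\pi$.

If the optimizer violates the hypothesis of Lemma A.2, it pays at least $\alpha$ in expectation when $i^\star>i$. Otherwise it pays at least $c\lambda d$ in expectation when $i^\star=i$. These two events have unconditional probabilities at least $1/2$ and exactly $1/M$. The window's expected regret is therefore at least $\min(\alpha/2,\ c\lambda d/M)$.

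Each group has at least $M/3$ such windows, and $M\alpha=\Omega_k(\lambda_kd)$. Each group thus contributes $\Omega_k(\lambda_kd)$, for a total of $\Omega_k(S\nu^2\lambda_k)$. □

*Proof of Corollary 4.2.* The first claim is the case $k=1$.

For FLASH, let a client take $j$ gradient steps of size $\eta$ from $w$. Its displacement is $(1-(1-\eta)^j)(\theta_c-w)$, and its loss is $\frac12(1-\eta)^{2j}\|\theta_c-w\|^2$. Its stopping epoch therefore depends only on $\|\theta_c-w\|$. So its update is an unsigned multiple of $\theta_c-w$.

The server's preconditioner depends only on coordinate squares of past aggregates, and its momentum is linear in those aggregates. Under any fixed convention for zero denominators, the whole procedure has the form (1) in the vectors $\theta_c-w$. □

## B. Analysis of PING

We use the units of Section 3.3. The noises in $a$ and $b$ are then conditionally independent with variance proxy one, and $D^2\ge d/3$. Constants depend only on $k$ and $\gamma$. By taking $C$ large, we may assume that $\ell$ exceeds any such constant, and also exceeds $1+\log_2R$.

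A *phase* runs from a reset of the counter through the next alarm, or to the horizon. A window *passes* if its test finishes without an alarm. For a window $W$ of length $L$ with anchor $w$, let $h_i$ be the mean update at its $i$-th ordinary round. Define

$$H=L^{-1/2}\sum_{i\in W}h_i,\qquad E=\sum_{i\in W}\|h_i\|^2\ge\|H\|^2,\qquad y=\|H\|^2/\rho_L .$$

Given the past, a probe $p$ of this window is a centered Gaussian with variance

$$s^2=\ell^4\big(\langle A,B\rangle/\rho_L\big)^{2\kappa}\big(\|A\|^2/\rho_L\big)^{k-2\kappa}.$$

Let $x_r=w-w_r^\star$ be the error of the anchor in round $r$. By Assumption 3.1, $h_r$ is $2$-Lipschitz, and

$$\langle-h_r(w),x_r\rangle\ge(1-\gamma)\|x_r\|^2,\qquad(1-\gamma)\|x_r\|\le\|h_r(w)\|\le2\|x_r\| .\tag{4}$$

### B.1. Bounds for All Thresholds Satisfying (2)

**Lemma B.1** (Concentration). *Outside an event of probability $(2Rd)^{O(1)}e^{-\ell/2}$, the following hold for all completed windows and all probes.*

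- *(a) $\|A-H\|^2\le\ell d$.*
- *(b) $|\langle A,B\rangle-\|H\|^2|\le\frac12\|H\|^2+3\ell\sqrt d$.*
- *(c) $|\sum_{i\in W}\langle a_i,b_i\rangle-E|\le\frac12E+2\ell\sqrt{dL}$.*
- *(d) Each probe has $p^2\le\ell s^2$, and the noise in its reading $\langle\mathbf e,a\rangle$ is at most $\sqrt\ell$ in absolute value.*
- *(e) No long window with $s\ge\ell^2$ passes.*

*The exceptional event contributes at most one to $\mathbb E\,\mathrm{Reg}$.*

*Proof.* Let $v_i$ be predictable vectors, let $\xi_i$ be noises with conditional proxy one, and let $v$ be a number known at the start. The exponential supermartingale bound gives

$$\Pr\Big(\Big|\sum_i\langle v_i,\xi_i\rangle\Big|>\sqrt{\ell v},\ \ \sum_i\|v_i\|^2\le v\Big)\le2e^{-\ell/2}.\tag{5}$$

Fix a length and a starting round, and condition on the past. If the window completes, its rounds follow the deterministic schedule without alarms. The values that $H$ and $E$ would take are therefore already known. Let $\xi_i,\xi_i'$ be the noises in $a_i,b_i$, set to zero if the phase has ended. Reveal $\xi_i$ before $\xi_i'$.

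Apply (5) to each coordinate. This bounds the squared norm of each noise by $\ell d$, and that of each partial sum by $\ell dL$. It proves (a).

For (b), the cross term $\langle H,A+B-2H\rangle$ is at most $\sqrt{2\ell}\|H\|\le\frac12\|H\|^2+\ell$ in absolute value. The remaining term is

$$\langle A-H,B-H\rangle=\frac1L\sum_i\Big(\Big\langle\xi_i,\sum_{j<i}\xi_j'\Big\rangle+\Big\langle\xi_i',\sum_{j\le i}\xi_j\Big\rangle\Big).$$

Inequality (5) with $v=2\ell d$ bounds it by $\sqrt2\,\ell\sqrt d$.

For (c), apply (5) to $\sum_i\langle h_i,\xi_i+\xi_i'\rangle$ with $v=2E$, and to $\sum_i\langle\xi_i,\xi_i'\rangle$ with $v=\ell dL$. Part (d) is a pair of sub-Gaussian tail bounds.

For (e), consider a probe in round $r$ and let $g(p)=\langle\mathbf e,h_r(w+p\mathbf e)\rangle$. Contraction gives $|g(p)-g(p')|\ge(1-\gamma)|p-p'|$. Under (d), a probe without an alarm has $|g(p)|\le2\ell$. So $p$ lies in a set of diameter at most $4\ell/(1-\gamma)$ that is fixed before $p$ is drawn. If $s\ge\ell^2$, this has conditional probability at most $1/e$. It happens in all $\ell$ probes with probability at most $e^{-\ell}$. This argument allows drifts during the probes.

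A union bound now gives the stated probability.

For the last claim, let $Z$ be $1+D$ plus the largest norm of any group noise or any vector $u$. A new anchor always has norm at most $\gamma\|w\|+3Z$. Hence all anchors are $O(Z)$, and all probes are $O(\ell^2(\sqrt RZ)^{k+1})$. Each fixed moment of $Z$ is polynomial in $R$, $d$ and $D$. So $\mathbb E\,\mathrm{Reg}^2$ is polynomial in $R$, $d$, $D$ and $\ell$. Cauchy–Schwarz finishes the proof when $C$ is large. □

From now on, assume (a)–(e).

**Lemma B.2** (Behavior of the Tests). *Let $\beta_L=\ell d/\rho_L\le\ell^{-7}$.*

- *(i) A window that passes has $y\le4$.*
- *(ii) Every probe satisfies $p^2\le\ell^6(y+\beta_L^kd^{-\kappa})$.*
- *(iii) If a window raises an alarm, then $L\bar h^2\ge\ell^{-6}\rho_L$. Here $\bar h$ is the maximum of $\|h_r(w)\|$ over all rounds of the phase.*

*Proof.* (i) A short window has $2\ell\sqrt{dL}\le\rho_L/4$. If it passes, (c) gives $E\le\frac52\rho_L$.

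For a long window with $y>4$, parts (a) and (b) give $\|A\|^2\ge\rho_L$ and $\langle A,B\rangle\ge\rho_L$. Then $s\ge\ell^2$, and (e) shows that it cannot pass.

(ii) Length one is short, so a probed window has two halves. Both have already passed. By (i) and (2), $\|H\|^2\le8\rho_{L/2}\le16\rho_L$, so $y\le16$. By (a) and (b),

$$|\langle A,B\rangle|/\rho_L\le3(y+\beta_L/\sqrt d),\qquad\|A\|^2/\rho_L\le2(y+\beta_L).$$

Expand the product of these $k$ factors in $s^2$. Every term that contains $y$ is $O(y)$. Thus $s^2=O(\ell^4(y+\beta_L^kd^{-\kappa}))$, and (d) gives the claim.

(iii) For a short window, an alarm and (c) give $E\ge\rho_L/2$.

For a long window, suppose $L\bar h^2<\ell^{-6}\rho_L$. Then $y<\ell^{-6}$, so $p^2\le2$ by (ii). Also $\bar h^2\le\rho_L/L<64\ell^2d/\rho_L\le1$. Every reading is then at most $\bar h+2|p|+\sqrt\ell<\ell$ in absolute value, and there is no alarm. □

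**Lemma B.3** (Progress at an Alarm). *Let $\gamma'=(1+\gamma)/2$. If a phase ends with the new anchor $w^+$, then for every $z\in\mathbb R^d$,*

$$\|w^+-z\|\le\gamma'\max_r\|x_r\|+\max_r\|w_r^\star-z\|,$$

*where the maxima are over the phase. Moreover, $\|x_r\|=O(D)$ in every round.*

*Proof.* The point $w^+$ is the average of $\Phi_r(w)$ over the window, plus $(A-H)/\sqrt L$. Each $\Phi_r(w)$ is within $\gamma\|x_r\|$ of $w_r^\star$. By (a), Lemma B.2(iii), (2) and (4),

$$\frac{\|A-H\|^2}L\le\frac{\ell d}L\le\frac{\bar h^2}\ell\le\frac4\ell\max_r\|x_r\|^2 .$$

This proves the first claim. Taking $z=0$ gives $\|w^+\|\le\gamma'\|w\|+2D$, and the second claim follows by induction. □

**Lemma B.4** (Cost of Probing). *With $F=\sum_{r\le R}\|x_r\|^2$,*

$$\mathrm{Reg}\le10F+2\ell^7\sum_{\text{long }L\le R}\frac RL\,\beta_L^kd^{-\kappa}.$$

*Proof.* We have $\mathrm{Reg}\le2F+2\sum p^2$. Each window has at most $\ell$ probes, and there are at most $R/L$ windows of length $L$.

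Each ordinary round lies in at most $\ell$ windows. By (2) and (4), the sum of $y$ over all windows is therefore at most $4\ell F/\ell^8$. Summing Lemma B.2(ii) gives the result. □

### B.2. Proof of Theorem 4.3

Write $\bar\lambda=\max(1,\lambda_k)$ and $\rho=\ell^8d\bar\lambda$. A *segment* is a maximal run of rounds with the same $\Phi_r$. A *piece* is a nonempty intersection of a segment with a phase. The error $x_r$ is constant on each piece.

*Counting the pieces.* Consider a phase that lies inside one segment and ends in an alarm. By Lemma B.2(iii) and (4), its squared error is at least $1/R$. By Lemma B.3, the alarm multiplies the error by at most $\gamma'$. Errors are always $O(D)$, so a segment contains at most $\ell-2$ such phases. It meets at most two other phases. Hence there are at most $(S+1)\ell$ pieces.

*Bounding one piece.* Let a piece have error $x$ and $n\ge2$ ordinary rounds. Any $2^{j+1}-1$ consecutive counter values contain a window of length $2^j$. The first $n-1$ ordinary rounds therefore contain a window of length greater than $n/4$.

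That window passed, because the phase has a later ordinary round. Lemma B.2(i) and (4) give $n\|x\|^2\le16\rho/(1-\gamma)^2$. Including the case $n\le1$, we get $(n+1)\|x\|^2=O(\rho+D^2)$.

At most $\ell^2$ probes follow any ordinary round, so the piece has at most $(n+1)(\ell^2+1)$ rounds. Summing over pieces,

$$F=\tilde O\big(S(d\bar\lambda+D^2)\big).$$

*Bounding the probes.* Long lengths are powers of two above $\rho^2/(64\ell^2d)$. Hence the sum of $R/L$ over them is at most $R/(d\bar\lambda^2)$. Also $\beta_L\le1/\bar\lambda$. The last term in Lemma B.4 is therefore at most

$$\frac{2\ell^7R}{\bar\lambda^{k+2}d^{1+\kappa}}\le2\ell^7Sd\bar\lambda,$$

because $R\le S\bar\lambda^{k+3}d^{2+\kappa}$. Using $d\le3D^2$ and restoring units proves the bound for PING. Theorem 4.1 supplies the matching lower bound.

*Unrestricted optimizers.* Take $\rho=\ell^8d$, use no probes, and raise an alarm on any window with $\|A\|^2\ge\rho$. Parts (i) and (iii) of Lemma B.2 then follow directly from (a). The argument above gives regret $\tilde O(SD^2)$. The lower bound $SD^2$ in Appendix A.3 holds for every optimizer. □

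### B.3. Proof of Theorem 4.4

Take $k=1$ and

$$\Lambda=\max\{\sqrt d,\ (Rd^2/V)^{1/3}\},\qquad\rho_L=\Lambda^2/L+\ell^8d .$$

These thresholds satisfy (2). Since $\beta_L\le\ell dL/\Lambda^2$, the last term in Lemma B.4 is $\tilde O(Rd/\Lambda^2)$. It remains to bound $F$.

*Errors at the starts of phases.* Let $q_j$ be the norm of the error in the first round of phase $j$. Let $V_j$ be the path length of the optimum from that round to the first round of the next phase, or to round $R$. Lemma B.3 gives $q_{j+1}\le\gamma'(q_j+V_j)+V_j$. Since $q_1\le D\le V$,

$$\sum_j(q_j+V_j)=O(V).\tag{6}$$

*Ordinary rounds.* The last ordinary round of phase $j$ costs $O(D(q_j+V_j))$. Split the earlier ordinary rounds into consecutive chunks of $n_0=\lceil\Lambda^2/d\rceil$ rounds, with at most one shorter chunk at the end.

Any initial part of a chunk is a disjoint union of at most $2\ell$ passed windows, each of length at most $n_0$. By Lemma B.2(i), the sum of $h_r(w)$ over it has norm at most

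$$4\ell\sqrt{\Lambda^2+\ell^8dn_0}\le\Lambda':=8\ell^5\Lambda .$$

Let $f$ be the sum of $\|x_r\|^2$ over the chunk, and let $v$ be the path length that the chunk spans. By (4) and summation by parts,

$$(1-\gamma)f\le\sum_r\langle-h_r(w),x_r\rangle\le\Lambda'\big(\min_r\|x_r\|+2v\big).$$

In a full chunk, $\min_r\|x_r\|\le\sqrt{f/n_0}$. Solving for $f$ gives

$$f=O(\Lambda'^2/n_0+\Lambda'v)=\tilde O(d+\Lambda v).$$

There are at most $Rd/\Lambda^2$ full chunks. The shorter chunk of phase $j$ has $f=\tilde O(\Lambda(q_j+V_j))$. By (6), the ordinary rounds contribute $\tilde O(Rd^2/\Lambda^2+\Lambda V+DV)$ to $F$.

*Probe rounds.* Let $r$ be a probe round and let $r'$ be the preceding ordinary round. Then

$$\|x_r\|^2\le2\|x_{r'}\|^2+4D\|w_r^\star-w_{r'}^\star\| .$$

Each $r'$ is followed by at most $\ell^2$ probes, so the same bound holds for all of $F$.

Substituting $\Lambda$ and using $\sqrt d=O(D)$ gives $\mathbb E\,\mathrm{Reg}=\tilde O(R^{1/3}V^{2/3}d^{2/3}+DV)$. Restoring units completes the proof. □
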